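\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UH}{\mathcal{U}^{\mathcal{H}}}
\newcommand{\All}{\mathcal{U}^{\mathrm{all}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cK}{\mathbf{K}}
\newcommand{\cS}{\mathbf{S}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\sep}{\mathrel{\#}}
\newcommand{\val}{\mathrel{\triangleright}}
\newcommand{\dn}{{\sim}}
\newcommand{\ex}[1]{\langle #1\rangle}
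\newcommand{\Nc}{\vec{\nabla}_{c}}
\newcommand{\Nr}{\vec{\nabla}_{=}^{r}}
\newcommand{\Ncon}{\vec{\nabla}_{=}^{u}}
\newcommand{\Nbp}{\vec{\nabla}_{\mathfrak{b}}^{+}}
\newcommand{\Nbm}{\vec{\nabla}_{\mathfrak{b}}^{-}}
\newcommand{\Nfp}{\vec{\nabla}_{\mathfrak{f}}^{+}}
\newcommand{\Nfm}{\vec{\nabla}_{\mathfrak{f}}^{-}}
\newcommand{\Nm}{\vec{\nabla}_{m}}
\newcommand{\Nd}{\vec{\nabla}_{d}}
\newcommand{\Nneg}{\vec{\nabla}_{\neg}}
\newcommand{\Nor}{\vec{\nabla}_{\lor}}
\newcommand{\Npi}{\vec{\nabla}_{\Pi}}
\newcommand{\Neps}{\vec{\nabla}_{\varepsilon}}

\title{On Restricted Instantiation in Hintikka Sets for Higher-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hintikka sets for Church's type theory with primitive equality and a closed
individual term are shown to have Henkin models even if predicate variables are
instantiated only with terms of a few fixed shapes. These terms have bounded size
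(types and binders not counted) and contain at most one logical constant. With
choice operators, bounded size suffices at all function types; without them it
does not. The result implies the model existence theorem of Steen and Benzmüller.
It also yields a complete cut-free tableau calculus in which each branch has
finitely many instantiations at each predicate type and, with choice, at each type.
\end{abstract}

\section{Introduction and Preliminaries}

Completeness proofs for cut-free calculi for Church's type theory~\cite{church},
or higher-order logic (HOL), rest on theorems saying that every Hintikka set has
a Henkin model. The fewer closure properties such a theorem assumes, the fewer
inferences a complete calculus has to make. The most demanding property is
instantiation, since it ranges over terms that need not occur in the set.

Steen and Benzmüller~\cite{sb} obtain model existence for the equality-based
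Hintikka sets of Steen~\cite{steen18} by a reduction to those of
Brown~\cite{brown}. Both notions require instantiation with every closed term.
Brown and Smolka~\cite{bs} simplify Brown's construction and restrict the
instances at the type of individuals. Backes and Brown~\cite{bb} add choice
operators and need only finitely many instances per branch at each base type. At
function types they still admit all terms. To our knowledge, theirs is the
strongest restriction known for Hintikka sets of full HOL. Recently,
Steen~\cite{steen26} has shown that one instance per type suffices for the
unsaturated sets of~\cite{steen18}. Those sets contain no negation, and all of
them hold in one model with a single individual.

In this paper we restrict instantiation at function types, with no restriction
on the sentences in the Hintikka set. By Theorem~\ref{thm:main}, the only
instances needed at a predicate type are
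\[
  c, \qquad p\,q, \qquad \cK, \qquad \cS, \qquad \lambda\overline{X}.\,\pr_\sigma ,
\]
as far as they have that type. Here $c$ is a constant, $p$ and $q$ are
parameters, $\cK$ and $\cS$ are the usual combinators, and $\pr_\sigma$ is a
fixed reflexive equation indexed by a type $\sigma$. With choice, one further
shape covers the remaining function types. The theorem also describes the model.
Either its predicate domains are full (with choice, it is standard), or all its
elements are denoted by parameters. Theorem~\ref{thm:limits} shows that the one
logical constant cannot be spared, and that the stronger conclusions for choice
fail without choice. The types occurring in the instances are not bounded, and we
make no claim about the length of proofs.

We use the possible values method of Takahashi, Prawitz and
Andrews~\cite{takahashi,prawitz,andrews71}. Lemma~\ref{lem:values} adapts the
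arguments of~\cite[\S\S6--7]{bs} to smaller domains, and the treatment of choice
follows~\cite{bb}. That one term may stand for all values of its type is used
in~\cite[Lemma~3.2]{steen26} for sets without negations. Lemma~\ref{lem:names}
combines cut simulation~\cite{bbk} with Henkin's idea of trading substitution for
comprehension axioms~\cite{henkin}. The new step is to let the same sentences
$\pr_\sigma$ serve both purposes, so that no axioms have to be added. If one of
them is undecided, it stands for every truth value. If all are decided, they
supply the comprehension instances.\footnote{A dichotomy in a similar spirit is
Girard's distinction between poor and absorbing formulas~\cite{girard}.}

\paragraph{Paper structure.}
After fixing notation below, we state the Hintikka properties in
\S\ref{sec:known}, with the set of instances left open. The restricted instances
and the lemmas about them are given in \S\ref{sec:restricted}. Model existence
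and its limits are proved in \S\ref{sec:main}. We apply the result to Steen's
sets in \S\ref{sec:steen} and to tableaux in \S\ref{sec:tableaux}.

\paragraph{Equality conventions.}
The symbol $=^\sigma$, or just $=$, is the equality constant of the logic at type
$\sigma$. We write $\equiv$ for identity in the metalanguage and $:=$ for
definitions. Terms are identified up to $\alpha\beta\eta$-conversion. Statements
about the symbols occurring in a term refer to its normal form.

\paragraph{Syntax of HOL.}
Types are built from the base types $o$ and $\iota$ by $\to$. Every type has the
form $\rho_1\to\dots\to\rho_n\to\beta$ with $\beta$ a base type, and is said to
\emph{end in} $\beta$. It is a \emph{function type} if $n\geq1$, and a
\emph{predicate type} if in addition $\beta\equiv o$.

A signature $\Sigma$ contains the logical constant $=^\sigma$ for every $\sigma$.
It may contain any of the logical constants $\neg$, $\lor$ and
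$\Pi^\sigma:(\sigma\to o)\to o$. It contains either all or none of the logical
constants $\varepsilon^\sigma:(\sigma\to o)\to\sigma$, and in the first case it
\emph{has choice}. It is \emph{equational} if the $=^\sigma$ are its only logical
constants. The other constants are \emph{parameters}. Throughout we assume that
there is a closed term of type $\iota$, and we fix one, $d$.\footnote{Without this
assumption model existence already fails for Steen's sets~\cite[\S4]{steen26}.}

Capital letters denote variables, and $\overline{s}$ denotes a possibly empty
sequence $s_1\dots s_n$. A \emph{sentence} is a closed term of type $o$. The
\emph{combinators} are $\cK:=\lambda XY.\,X$ and
$\cS:=\lambda XYZ.\,X\,Z\,(Y\,Z)$, at all types at which they are well typed.
Constants and combinators are called \emph{basic terms}. With $X,Y:o$ we put
\[
  \bot := \big((\lambda XY.\,X)=(\lambda XY.\,Y)\big), \qquad
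  \top := \big((\lambda X.\,X)=(\lambda X.\,X)\big).
\]
The proof of Theorem~\ref{thm:main} does not use the form of these two sentences,
so other definitions of falsity and truth may be substituted.

\paragraph{Semantics of HOL.}
A \emph{frame} consists of nonempty sets $\D_\sigma$, where
$\D_o\equiv\{\T,\F\}$ and $\D_{\sigma\to\tau}$ is a set of functions from
$\D_\sigma$ to $\D_\tau$. A \emph{Henkin model} is a frame with an interpretation
of the constants under which every term has a denotation and the logical
constants have their usual meaning. In particular, $=^\sigma$ denotes identity,
and $\varepsilon^\sigma$ selects an element of each nonempty
$g\in\D_{\sigma\to o}$. The model is \emph{full at} $\sigma\to\tau$ if
$\D_{\sigma\to\tau}$ contains all functions from $\D_\sigma$ to $\D_\tau$, and
\emph{standard} if it is full at every function type. It is \emph{named} if each
element of each domain is denoted by a parameter.

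We use two standard facts~\cite{andrews72,hs}. Every closed term can be obtained
from basic terms by application alone. If a frame contains the functions
$a\mapsto b\mapsto a$ and $f\mapsto g\mapsto a\mapsto f(a)(g(a))$ at all suitable
types, then every term has a denotation under any interpretation of the
constants, and $\cK$ and $\cS$ denote these functions.

\section{Hintikka sets in the style of Brown, Smolka and Backes}\label{sec:known}

The properties below are adapted from~\cite{brown,bs,bb}. Since negation need not
be primitive, we use \emph{signed sentences} ${+}s$ and ${-}s$. A model satisfies
${+}s$ if $s$ is true in it, and ${-}s$ if $s$ is false.

Let $\Hs$ be a set of signed sentences. A sentence $s$ is \emph{decided} if
${+}s\in\Hs$ or ${-}s\in\Hs$, and $\Hs$ is \emph{saturated} if all sentences are
decided. We write $s\sep t$ if ${-}(s=t)\in\Hs$ or ${-}(t=s)\in\Hs$. A term
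$s:\iota$ is \emph{discriminating} if $s\sep t$ for some $t$. A closed term
$\varepsilon^\sigma s$ is \emph{accessible} if some term
$\varepsilon^\sigma s\,\overline{t}$ is a decided sentence or is discriminating.

A \emph{universe} $\U$ is a set of closed terms of function types, and
$\U_\sigma$ is the set of its members of type $\sigma$. The \emph{instances} of
type $\sigma$ are the members of the following set $\UH_\sigma$. For function
types, $\UH_\sigma:=\U_\sigma$. Further, $\UH_o:=\{\bot,\top\}$. Finally,
$\UH_\iota$ is the set of discriminating terms, or $\{d\}$ if there are none.

\paragraph{Properties of $\U$-Hintikka sets $\Hs$.}
Here $h$ is a parameter or a choice operator.
\begin{itemize}[leftmargin=3.5em,itemsep=1pt]
\item[$\Nc$:] No sentence occurs in $\Hs$ with both signs, ${+}\bot\notin\Hs$,
  and ${-}\top\notin\Hs$.
\item[$\Nr$:] ${-}(s=^\iota s)\notin\Hs$.
\item[$\Nbp$:] If ${+}(s=^o t)\in\Hs$, then $\{{+}s,{+}t\}\subseteq\Hs$ or
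  $\{{-}s,{-}t\}\subseteq\Hs$.
\item[$\Nbm$:] If ${-}(s=^o t)\in\Hs$, then $\{{+}s,{-}t\}\subseteq\Hs$ or
  $\{{-}s,{+}t\}\subseteq\Hs$.
\item[$\Nfp$:] If ${+}(s=^{\sigma\to\tau}t)\in\Hs$, then ${+}(s\,u=t\,u)\in\Hs$
  for all $u\in\UH_\sigma$.
\item[$\Nfm$:] If ${-}(s=^{\sigma\to\tau}t)\in\Hs$, then ${-}(s\,w=t\,w)\in\Hs$
  for some parameter $w$.
\item[$\Nm$:] If ${+}(h\,\overline{s})\in\Hs$ and ${-}(h\,\overline{t})\in\Hs$,
  then $s_i\sep t_i$ for some $i$.
\item[$\Nd$:] If ${-}(h\,\overline{s}=^\iota h\,\overline{t})\in\Hs$, then
  $s_i\sep t_i$ for some $i$.
\item[$\Ncon$:] If ${+}(s=^\iota t)\in\Hs$ and $u\sep v$ with $u,v:\iota$, then
  $s\sep u$ or $t\sep v$.
\end{itemize}
The remaining properties are vacuous for equational signatures.
\begin{itemize}[leftmargin=3.5em,itemsep=1pt]
\item[$\Nneg$:] If ${+}(\neg s)\in\Hs$, then ${-}s\in\Hs$. If
  ${-}(\neg s)\in\Hs$, then ${+}s\in\Hs$.
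\item[$\Nor$:] If ${+}(s\lor t)\in\Hs$, then ${+}s\in\Hs$ or ${+}t\in\Hs$. If
  ${-}(s\lor t)\in\Hs$, then $\{{-}s,{-}t\}\subseteq\Hs$.
\item[$\Npi$:] If ${+}(\Pi^\sigma s)\in\Hs$, then ${+}(s\,u)\in\Hs$ for all
  $u\in\UH_\sigma$. If ${-}(\Pi^\sigma s)\in\Hs$, then ${-}(s\,w)\in\Hs$ for some
  parameter $w$.
\item[$\Neps$:] If $\varepsilon^\sigma s$ is accessible, then
  ${+}(s\,(\varepsilon^\sigma s))\in\Hs$, or ${-}(s\,u)\in\Hs$ for all
  $u\in\UH_\sigma$.
\end{itemize}
A set with all these properties is a \emph{$\U$-Hintikka set}. The model
existence theorems for full HOL in~\cite{brown,bs,bb} use the universe $\All$ of
all closed terms of function types.

\section{Hintikka sets with restricted instantiation}\label{sec:restricted}

\begin{definition}\label{def:universe}\mbox{}
\begin{enumerate}[(a)]
\item A term is \emph{elementary} if it is basic or has the form $p\,q$ with
  parameters $p$ and $q$.
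\item The \emph{probe} for a type $\sigma$ is the sentence
  $\pr_\sigma:=(n_\sigma=n_\sigma)$, where
  \[
    n_\sigma:=\lambda E\,Q\,Z\,Y.\;E\,(\lambda X.\,Q\,X\,Y)\,(\lambda X.\,Z).
  \]
  Here $X,Y:\sigma$ and $Z:o$, while $E$ and $Q$ have the types of
  $=^{\sigma\to o}$ and $=^\sigma$, respectively.
\item Let $\Phi$ be a sentence. If $\Sigma$ has choice, the
  \emph{$\Phi$-skeletons} are the terms $\lambda\overline{X}.\,\Phi$ and
  $\lambda\overline{X}.\,\varepsilon^\iota(\lambda Y.\,\Phi)$. Otherwise they are
  the well-typed terms generated by
  \[
    k \;::=\; \Phi \;\mid\; \lambda X.\,k \;\mid\; h\,k_1\dots k_n ,
  \]
  where $h$ is a parameter or variable, $n\geq0$, and $h\,k_1\dots k_n$ has type
  $\iota$.
\item The universe $\U^*$ consists of the closed terms of function types that are
  elementary or are $\pr_\sigma$-skeletons for some $\sigma$.
\end{enumerate}
\end{definition}

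With or without choice, the only $\Phi$-skeleton of a type ending in $o$ is
$\lambda\overline{X}.\,\Phi$.

\paragraph{Derived properties.}
For the rest of this section, let $\U$ be any universe and let $\Hs$ be a
$\U$-Hintikka set. A set of closed terms of type $\iota$ is \emph{compatible} if
it has no members $s,t$ with $s\sep t$. By Zorn's lemma, each compatible set lies
in a maximal one.

\begin{lemma}[Basic properties]\label{lem:basic}\mbox{}
\begin{enumerate}[(a)]
\item There is no term $s$ with $s\sep s$.
\item Every maximal compatible set contains all closed terms of type $\iota$ that
  are not discriminating. It also contains a member of $\UH_\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}\mbox{}
\begin{enumerate}[(a)]
\item Use induction on the type, with $\Nr$ at $\iota$, with $\Nbm$ and $\Nc$ at
  $o$, and with $\Nfm$ at function types.
\item A term that is not discriminating can be added to any compatible set. This
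  gives the first claim, and also the second if $d$ is the instance for want of
  discriminating terms. Otherwise let $u$ be discriminating. By (a), $u$ can be
  added to a set without discriminating members, so no such set is
  maximal.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Decided probes provide names]\label{lem:names}
Suppose that $\U$ contains $=^\sigma$ and $=^{\sigma\to o}$ and that $\pr_\sigma$
is decided. Then for each $u\in\UH_\sigma$ there is a parameter $w$ with
${+}(w=u)\in\Hs$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(a) we have ${+}\pr_\sigma\in\Hs$. Apply $\Nfp$ four
times, with the instances $=^{\sigma\to o}$, $=^\sigma$, $\bot$ and $u$. This
gives ${+}(N_u=N_u)\in\Hs$, where
\begin{equation}\label{eq:N}
  N_u:=\big((\lambda X.\,X=u)=(\lambda X.\,\bot)\big).
\end{equation}
So $N_u$ is decided, by $\Nbp$. Assume ${+}N_u\in\Hs$. Then $\Nfp$ with the
instance $u$ gives ${+}((u=u)=\bot)\in\Hs$. Since ${+}\bot\notin\Hs$, property
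$\Nbp$ yields $u\sep u$, contrary to Lemma~\ref{lem:basic}(a). Hence
${-}N_u\in\Hs$. By $\Nfm$ there is a parameter $w$ with
${-}((w=u)=\bot)\in\Hs$. Since ${+}\bot\notin\Hs$, property $\Nbm$ yields
${+}(w=u)\in\Hs$.
\end{proof}

In~\cite{bs} the domains consist of the possible values of all terms. We keep
only the values of a chosen set of terms. Closure under application then has to
be proved separately.

\begin{definition}[Possible values]\label{def:values}
Let $\G$ be a set of closed terms. By induction on $\sigma$ we define a set
$\V_\sigma$, a relation $s\val a$ (``$a$ is a \emph{value} of $s$'') between
closed terms of type $\sigma$ and elements of $\V_\sigma$, and the subset
\[
  \D_\sigma:=\{a\in\V_\sigma \mid u\val a\text{ for some }u\in\G
  \text{ of type }\sigma\}.
\]
\begin{itemize}
\item $\V_o:=\{\T,\F\}$. We put $s\val\T$ iff ${-}s\notin\Hs$, and $s\val\F$ iff
  ${+}s\notin\Hs$.
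\item $\V_\iota$ is the set of maximal compatible sets. We put $s\val a$ iff
  $s\in a$.
\item $\V_{\sigma\to\tau}$ is the set of all functions from $\D_\sigma$ to
  $\V_\tau$. We put $s\val f$ iff $s\,t\val f(a)$ for all $a\in\D_\sigma$ and all
  closed $t$ with $t\val a$.
\end{itemize}
\end{definition}

Thus, at a type $\rho_1\to\dots\to\rho_n\to\beta$, we have $s\val f$ iff
$s\,\overline{t}\val f(a_1)\dots(a_n)$ whenever $t_i\val a_i\in\D_{\rho_i}$ for
all $i$. We consider three conditions on $\G$.
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em]
\item Every value of a parameter lies in $\D$.
\item For each function type $\sigma$, every $a\in\D_\sigma$ is a value of some
  $u\in\U_\sigma$.
\item $\D_o\equiv\V_o$; if $f\in\D_{\sigma\to\tau}$ and $a\in\D_\sigma$, then
  $f(a)\in\D_\tau$; and every value of a combinator or logical constant lies in
  $\D$.
\end{enumerate}

\begin{lemma}[Properties of possible values]\label{lem:values}
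Assume (G1) and (G2).
\begin{enumerate}[(a)]
\item If $s\sep t$, then $s$ and $t$ have no common value.
\item Every parameter and every choice operator has a value.
\item Every $a\in\D_\sigma$ is a value of some $u\in\UH_\sigma$. If $\sigma$ is a
  base type, this holds for every $a\in\V_\sigma$.
\item If ${+}(s=^\sigma t)\in\Hs$, $s\val a$ and $t\val b$ with
  $a,b\in\V_\sigma$, then $a\equiv b$.
\item Each of $=^\sigma$, $\neg$, $\lor$ and $\Pi^\sigma$ that is in $\Sigma$ has
  as a value the function on $\D$ given by its usual truth conditions.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are proved together by induction on the type.
\begin{enumerate}[(a)]
\item By symmetry let ${-}(s=t)\in\Hs$. At $o$ use $\Nbm$, and at $\iota$ use
  compatibility. At $\rho\to\tau$, property $\Nfm$ gives $s\,w\sep t\,w$ for a
  parameter $w$. By (b) at $\rho$ and (G1), $w\val c$ for some $c\in\D_\rho$. If
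  $f$ were a common value of $s$ and $t$, then $f(c)$ would be a common value of
  $s\,w$ and $t\,w$. This contradicts (a) at $\tau$.
\item Let $h$ be such a constant, of type $\rho_1\to\dots\to\rho_n\to\beta$. For
  $a_i\in\D_{\rho_i}$, let $R$ be the set of all $h\,\overline{t}$ with
  $t_i\val a_i$ for all $i$. By (a) at the types $\rho_i$, no members
  $h\,\overline{s}$ and $h\,\overline{t}$ of $R$ satisfy $s_i\sep t_i$ for any
  $i$. If $\beta\equiv o$, then by $\Nm$ it is impossible that one member of $R$
  occurs positively in $\Hs$ and one negatively. If $\beta\equiv\iota$, then $R$
  is compatible by $\Nd$. In both cases the members of $R$ have a common value.
  Choose one as $f(a_1)\dots(a_n)$. This defines $f$ with $h\val f$.
\item At $o$ we have $\bot\val\F$ and $\top\val\T$ by $\Nc$. At $\iota$ use
  Lemma~\ref{lem:basic}(b), and at function types use (G2).
\item We use induction on $\sigma$. At $o$ apply $\Nbp$. At $\iota$, assume
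  $a\not\equiv b$. By maximality $a\cup b$ is not compatible, so $u\sep v$ for
  some $u\in a$ and $v\in b$. By $\Ncon$ we get $s\sep u$ or $t\sep v$. This is
  impossible, since $s,u\in a$ and $t,v\in b$. At $\rho\to\tau$, let
  $c\in\D_\rho$. By (c) there is $u\in\UH_\rho$ with $u\val c$. Then
  $s\,u\val a(c)$ and $t\,u\val b(c)$, and ${+}(s\,u=t\,u)\in\Hs$ by $\Nfp$. The
  induction hypothesis gives $a(c)\equiv b(c)$.
\item Let $s\val a$ and $t\val b$ with $a,b\in\D_\sigma$. If $a\equiv b$, then
  $(s=t)\val\T$ by (a). Otherwise $(s=t)\val\F$ by (d). The claims for $\neg$ and
  $\lor$ are immediate from $\Nneg$ and $\Nor$. For $\Pi^\sigma$, let
  $s\val g\in\D_{\sigma\to o}$. If ${+}(\Pi^\sigma s)\in\Hs$, then $g$ is
  constantly $\T$ by $\Npi$ and (c). If ${-}(\Pi^\sigma s)\in\Hs$, then
  ${-}(s\,w)\in\Hs$ for a parameter $w$. It has a value $c\in\D_\sigma$, and
  $g(c)\equiv\F$.\qedhere
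\end{enumerate}
\end{proof}

\begin{lemma}[Sufficient conditions for a model]\label{lem:model}
Assume (G1), (G2) and (G3). Then $\Hs$ has a Henkin model with frame $\D$ in
which every closed term denotes one of its values.
\end{lemma}
\begin{proof}
We first choose a value in $\D$ for each basic term. For parameters use
Lemma~\ref{lem:values}(b) and (G1). For $=^\sigma$, $\neg$, $\lor$ and
$\Pi^\sigma$ use Lemma~\ref{lem:values}(e) and (G3). Since $\D$ is closed under
application, the functions $a\mapsto b\mapsto a$ and
$f\mapsto g\mapsto a\mapsto f(a)(g(a))$ are defined on $\D$. By
Definition~\ref{def:values} they are values of $\cK$ and $\cS$, so they lie in
$\D$ by (G3).

If $\Sigma$ has choice, let $e$ be a value of $\varepsilon^\sigma$. It exists by
Lemma~\ref{lem:values}(b) and lies in $\D$ by (G3). Call $g\in\D_{\sigma\to o}$
\emph{unconstrained} if no term $\varepsilon^\sigma s$ with $s\val g$ is
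accessible. If $g$ is nonempty and unconstrained, let $e'(g)$ be some
$a\in\D_\sigma$ with $g(a)\equiv\T$. Otherwise let $e'(g):=e(g)$. By
Lemma~\ref{lem:basic}(b) and the definition of $\val$, a term
$\varepsilon^\sigma s$ that is not accessible has every element of $\V_\sigma$ as
a value. Hence $\varepsilon^\sigma\val e'$, and $e'$ lies in $\D$ by (G3).

To see that $e'$ is a choice function, let $g$ be nonempty, and let $s\val g$
with $\varepsilon^\sigma s$ accessible. By Lemma~\ref{lem:values}(c), some
$u\in\UH_\sigma$ satisfies $s\,u\val\T$, that is, ${-}(s\,u)\notin\Hs$. So
$\Neps$ gives ${+}(s\,(\varepsilon^\sigma s))\in\Hs$. As
$\varepsilon^\sigma s\val e(g)\in\D_\sigma$, we have
$s\,(\varepsilon^\sigma s)\val g(e(g))$. Therefore
$g(e'(g))\equiv g(e(g))\equiv\T$. We choose $e'$ for $\varepsilon^\sigma$.

Every closed term is built from basic terms by application. Applying the chosen
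values in the same way gives a value of that term in $\D$. There are closed terms
of all types, so all $\D_\sigma$ are nonempty and $\D$ is a frame. It contains
the functions for $\cK$ and $\cS$. Hence the values chosen for the constants
define a Henkin model, in which each closed term denotes the value just computed.
Finally, if ${+}s\in\Hs$, then $\F$ is not a value of $s$, so $s$ is true.
Likewise $s$ is false if ${-}s\in\Hs$.
\end{proof}

\begin{lemma}[Properties of skeletons]\label{lem:skeletons}
Let $\G$ be arbitrary, and let $\Phi$ be an undecided sentence.
\begin{enumerate}[(a)]
\item A term $\lambda\overline{X}.\,\Phi$ of type $\sigma$ has every element of
  $\V_\sigma$ as a value. If $\Sigma$ has choice, the same holds for
  $\lambda\overline{X}.\,\varepsilon^\iota(\lambda Y.\,\Phi)$.
\item Without choice, the $\Phi$-skeletons are closed under application.
\item Without choice, every value of a basic term is a value of a closed
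  $\Phi$-skeleton.
\end{enumerate}
\end{lemma}
\begin{proof}\mbox{}
\begin{enumerate}[(a)]
\item It suffices to consider empty $\overline{X}$. Clearly $\Phi\val\T$ and
  $\Phi\val\F$. Assume that $\varepsilon^\iota(\lambda Y.\,\Phi)$ is
  discriminating. Then it is accessible, and since $\UH_\iota$ is nonempty,
  either alternative of $\Neps$ decides $\Phi$. So it is not discriminating, and
  Lemma~\ref{lem:basic}(b) applies.
\item Here we argue with raw terms and regard $\Phi$ as a constant. Extend the
  grammar of Definition~\ref{def:universe}(c) by the production $k\,k'$. The
  extended class is closed under substitution of its members for variables,
  because $X\,k_1\dots k_n$ becomes an iterated application. Hence it is closed
  under $\beta$-reduction. A member that uses the new production contains a
  redex: some use $k\,k'$ has a part $k$ that does not come from the new
  production, and this $k$, being of function type, is an abstraction. So the
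  $\beta$-normal form of any member belongs to the original grammar.
\item For a term $s$ of type $\rho_1\to\dots\to\rho_n\to\beta$, define by
  recursion on the type
  \[
    \ex{s}:=\begin{cases}
      \lambda X_1\dots X_n.\,\Phi & \text{if }\beta\equiv o,\\
      \lambda X_1\dots X_n.\,s\,\ex{X_1}\dots\ex{X_n} & \text{if }\beta\equiv\iota,
    \end{cases}
  \]
  with fresh variables $X_i$. We show by induction on the type that $s\val f$
  implies $\ex{s}\val f$. For $\beta\equiv o$ this follows from (a). For
  $\beta\equiv\iota$, let $t_i\val a_i\in\D_{\rho_i}$. Then $\ex{t_i}\val a_i$ by
  the induction hypothesis, and so
  $\ex{s}\,\overline{t}\equiv s\,\ex{t_1}\dots\ex{t_n}\val f(a_1)\dots(a_n)$.

  It remains to see that $\ex{s}$ is a skeleton for basic $s$. This is clear at
  types ending in $o$, which covers the logical constants. For variables and
  parameters it follows by induction on the type. For combinators whose type ends
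  in $\iota$ we have
  \begin{align*}
    \ex{\cK}&\equiv\lambda XY\overline{W}.\;\ex{X}\,\ex{W_1}\dots\ex{W_m},\\
    \ex{\cS}&\equiv\lambda XYZ\overline{W}.\;
      \ex{X}\,\ex{Z}\,(\ex{Y}\,\ex{Z})\,\ex{W_1}\dots\ex{W_m},
  \end{align*}
  and these are skeletons by (b).\qedhere
\end{enumerate}
\end{proof}

\paragraph{Summary of the instances.}
The table lists the members of $\U^*$. The \emph{size} of a term is the number of
occurrences of variables and constants in it, binders not counted. A probe has
size~$11$.

\begin{center}
\begin{tabular}{l||l|c|c}
\textbf{Function type} & \textbf{Non-elementary members} & \textbf{Size} &
\textbf{Logical constants}\\
\hline
ends in $o$ & $\lambda\overline{X}.\,\pr_\sigma$ & $\leq 11$ & $\leq 1$\\
ends in $\iota$, choice &
  $\lambda\overline{X}.\,\varepsilon^\iota(\lambda Y.\,\pr_\sigma)$ & $\leq 12$ & $\leq 2$\\
ends in $\iota$, no choice & closed $\pr_\sigma$-skeletons & no bound & only in probes
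\end{tabular}
\end{center}

\section{Model existence for restricted instantiation}\label{sec:main}

\begin{theorem}[Model existence]\label{thm:main}
Let $\Sigma$ be a signature as in \S1, so with all $=^\sigma$ and a closed term
of type $\iota$. Let $\Hs$ be a $\U$-Hintikka set over $\Sigma$.
\begin{enumerate}[(a)]
\item Suppose that a sentence $\Phi$ is undecided and $\U$ contains all closed
  $\Phi$-skeletons of function types. Then $\Hs$ has a Henkin model that is full
  at all predicate types. If $\Sigma$ has choice, then $\Hs$ has a standard
  model.
\item Suppose that all probes are decided and $\U$ contains all elementary terms
  of function types. Then $\Hs$ has a named Henkin model.
\end{enumerate}
In particular, every $\U^*$-Hintikka set has a Henkin model.
\end{theorem}
\begin{proof}
In each case we choose $\G$ and verify the hypotheses of Lemma~\ref{lem:model}.
\begin{enumerate}[(a)]
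\item Let $\G$ be the set of closed $\Phi$-skeletons. Then (G2) holds by
  assumption. By Lemma~\ref{lem:skeletons}(a), $\D_\sigma\equiv\V_\sigma$ for all
  $\sigma$ ending in $o$. With choice this holds for all $\sigma$, and (G1) and
  (G3) are trivial. Without choice, (G1) and the rest of (G3) follow from
  Lemma~\ref{lem:skeletons}(b) and (c). So $\Hs$ has a model with frame $\D$. It
  is full at $\sigma\to\tau$ whenever
  $\D_{\sigma\to\tau}\equiv\V_{\sigma\to\tau}$, which gives both claims.
\item Let $\G$ be the set of parameters. Then (G1) is trivial, and (G2) holds
  because parameters are elementary. So Lemma~\ref{lem:values} is available. We
  claim:
  \begin{quote}
    $(*)$\quad If $u\in\UH_\sigma$ and $u\val a\in\V_\sigma$, then some parameter
    has $a$ as its one and only value. In particular, $a\in\D_\sigma$.
  \end{quote}
  Indeed, Lemma~\ref{lem:names} gives a parameter $w$ with ${+}(w=u)\in\Hs$. It
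  has a value by Lemma~\ref{lem:values}(b), and each of its values is $a$ by
  Lemma~\ref{lem:values}(d).

  We now check (G3). By $(*)$ and Lemma~\ref{lem:values}(c), we have
  $\D_o\equiv\V_o$ and $\D_\iota\equiv\V_\iota$. Combinators and logical
  constants belong to $\U$, so their values lie in $\D$ by $(*)$. Let
  $f\in\D_{\sigma\to\tau}$ and $a\in\D_\sigma$. If $\tau$ is a base type, then
  $f(a)\in\V_\tau\equiv\D_\tau$. Otherwise take parameters $p,q$ with $p\val f$
  and $q\val a$. Then $p\,q\in\U_\tau$ and $p\,q\val f(a)$, so $f(a)\in\D_\tau$
  by $(*)$.

  Thus Lemma~\ref{lem:model} gives a model. By Lemma~\ref{lem:values}(c) and
  $(*)$, each element of $\D$ is the only value of some parameter, and so is
  denoted by it.
\end{enumerate}
For $\U\equiv\U^*$, either (b) applies, or (a) applies with an undecided probe as
$\Phi$.
\end{proof}

The hypothesis is strictly weaker than that for $\All$. For a parameter
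$q:(\iota\to o)\to o$, the set
$\{{+}(\Pi^{\iota\to o}q)\}\cup\{{+}(q\,u)\mid u\in\U^*_{\iota\to o}\}$ is a
$\U^*$-Hintikka set but not a $\All$-Hintikka set. For $\All$ itself, the
theorem strengthens the usual conclusion.

\begin{corollary}[Saturated or full]\label{cor:gap}
Let $\Hs$ be a $\All$-Hintikka set. If $\Hs$ is saturated, it is the set of all
signed sentences satisfied by some named Henkin model. Otherwise it has a Henkin
model that is full at all predicate types, and a standard model if $\Sigma$ has
choice.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(b) in the first case and
Theorem~\ref{thm:main}(a) in the second.
\end{proof}

We next show that three natural strengthenings are false. Incompleteness caused
by a lack of logical constants, as in (a), is studied extensively
in~\cite{brown}. For the lack of functions on individuals behind (c),
cf.~\cite{andrews72}.

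\begin{theorem}[Limits of the restriction]\label{thm:limits}
Let $\Sigma$ be equational.
\begin{enumerate}[(a)]
\item Suppose that there are infinitely many parameters of each type, and that no
  member of $\U_{o\to o}$ contains a logical constant. Then some $\U$-Hintikka
  set has no Henkin model.
\item Suppose that there are infinitely many parameters of type $\iota$ and at
  least two of type $o$, and that all parameters whose type ends in $\iota$ take
  only arguments of type $\iota$. If $\U$ omits any closed term of type
  $\iota\to\iota$, then some $\U$-Hintikka set has no Henkin model.
\item Suppose that the only parameters are $a,b:\iota$. Then some unsaturated
  $\All$-Hintikka set has no standard model.
\end{enumerate}
\end{theorem}
\begin{proof}
For a closed term $t$, the sentence $N_t$ of~\eqref{eq:N} says that nothing
equals $t$. It is false in every Henkin model.
\begin{enumerate}[(a)]
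\item Take the frame with one individual and with $\F<\T$, in which each function
  domain consists of the monotone functions, ordered pointwise. Its domains are
  finite. Interpret the parameters so that every element is denoted by one. Call
  a closed term \emph{plain} if it contains no logical constant. Plain terms have
  denotations in this frame. Let $\Hs_0$ consist of ${+}s$ for each true plain
  sentence $s$, of ${-}s$ for each false one, and of ${-}(s=t)$ for all plain
  $s,t$ of the same type with different denotations. Then $\Hs_0$ satisfies
  $\Nbm$, $\Nfm$ and $\Nm$, and it contains ${-}\bot$.

  Let $\nu:=\lambda X.\,X=^o\bot$, and let $p$ be a true and $q$ a false Boolean
  parameter. For plain $u:o\to o$, put $w_u:=q$ if $u\,q$ is false, and $w_u:=p$
  otherwise. In the second case $u\,p$ is true by monotonicity. Obtain $\Hs$ from
  $\Hs_0$ by adding ${+}N_\nu$, ${+}(q=\bot)$, ${-}(p=\bot)$ and, for each such
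  $u$,
  \[
    {+}((u=\nu)=\bot),\qquad {-}(u=\nu),\qquad {-}(u\,w_u=(w_u=\bot)).
  \]
  The first of these meets $\Nfp$ for $N_\nu$. The second, with ${-}\bot$, meets
  $\Nbp$ for the first. The third meets $\Nfm$ for the second. For the third,
  $\Nbm$ is met by $\{{-}(u\,q),{+}(q=\bot)\}$ or by
  $\{{+}(u\,p),{-}(p=\bot)\}$. The members ${+}(q=\bot)$ and ${-}(p=\bot)$
  require ${-}q$, ${+}p$ and ${-}\bot$, which are in $\Hs_0$.

  No member is an equation at type $\iota$, and no added member has a parameter
  as head. All negative equations have a plain left side. The only positive
  equation with a plain left side is $q=\bot$, which does not occur negatively.
  Also ${+}\bot,{-}\top\notin\Hs$. So $\Nc$ holds, and $\Hs$ is a $\U$-Hintikka
  set containing ${+}N_\nu$.
\item Let $t$ be the omitted term, and let $p,q:o$ be distinct parameters. Let
  $\Hs$ consist of
  \[
    {+}N_t,\quad {-}\bot,\quad {-}((\lambda Y.\,p)=(\lambda Y.\,Y)),\quad
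    {-}(p=q),\quad {+}p,\quad {-}q,
  \]
  of ${+}((u=t)=\bot)$ and ${-}(u=t)$ for all closed $u\not\equiv t$ of type
  $\iota\to\iota$, and of ${-}(r=r')$ for all distinct closed $r,r':\iota$. By
  the assumption on $\Sigma$, the closed terms of type $\iota$ are first-order
  terms, and those of type $\iota\to\iota$ are abstractions of first-order terms.
  Hence $\Nd$ holds. Moreover, $u\not\equiv t$ implies $u\,w\not\equiv t\,w$ for
  a parameter $w:\iota$ that occurs in neither term. This gives $\Nfm$ for
  ${-}(u=t)$. Property $\Nfp$ holds since $t\notin\U$, and $\Ncon$ is vacuous.
  The remaining requirements can be read off from the list of members.
\item With $G:\iota\to\iota$, let
  \[
    \Hs:=\big\{{+}((\lambda G.\,G\,(G\,a))=(\lambda G.\,G\,a)),\;
      {+}(a=a),\;{+}(b=b),\;{-}(a=b)\big\}.
  \]
  The closed terms of type $\iota\to\iota$ are $\lambda X.\,X$, $\lambda X.\,a$
  and $\lambda X.\,b$, so $\Nfp$ holds. Property $\Ncon$ follows from $a\sep b$,
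  and the others are immediate. In a standard model with $a$ and $b$ distinct, a
  function that exchanges them falsifies the first member.\qedhere
\end{enumerate}
\end{proof}

In the setting of (b), every closed term of type $\iota\to\iota$ is a skeleton.
So no member of $\U^*_{\iota\to\iota}$ can be dropped there, and no bound on size
is possible once there is a parameter of type $\iota\to\iota$.

\section{Use Case: Steen's Hintikka Sets}\label{sec:steen}

We now derive the model existence theorem of~\cite{sb}. The argument also covers
Andrews' definitions of the connectives~\cite{andrews02}, for which the arXiv
version of~\cite{sb} states the reduction without proof.

Let $\Sigma$ be equational. In this section $\top:=\big((=^o)=(=^o)\big)$, and
falsity and the defined negation $\dn$ are given by either of the lines
\begin{align*}
  \text{Steen:}&& \bot&:=\big((\lambda X.\,X)=(\lambda X.\,\top)\big), &
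    \dn&:=\lambda X.\,X=\bot,\\
  \text{Andrews:}&& \bot&:=\big((\lambda X.\,\top)=(\lambda X.\,X)\big), &
    \dn&:=\lambda X.\,\bot=X.
\end{align*}
An \emph{acceptable} set $\As$ of sentences~\cite[Def.~3.15]{steen18} is closed
under $\beta\eta$-conversion and has the following properties, which are all that
we use.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item $\As$ never contains both $s$ and $\dn s$, and it contains no $\dn(s=s)$.
\item $\Nbp$, $\Nbm$, $\Nfp$ and $\Nfm$ hold with $s$ in place of ${+}s$ and
  $\dn s$ in place of ${-}s$. In $\Nfp$, all closed terms are instances, at every
  type.
\item If $(s=t)\in\As$, then $\As$ is closed under replacing an occurrence of $s$
  by $t$.
\item For a parameter $p$: if $p\,\overline{s}$ and $\dn(p\,\overline{t})$ are in
  $\As$, then so is $\dn(p\,\overline{s}=p\,\overline{t})$; and if
  $\dn(p\,\overline{s}=p\,\overline{t})\in\As$, then $\dn(s_i=t_i)\in\As$ for
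  some $i$.
\end{enumerate}
For a term $s$ over $\Sigma\cup\{\neg\}$, let $s^\flat$ result from replacing the
primitive $\neg$ by $\dn$, as in~\cite[\S5.3]{steen26}. Put
\[
  \As^\pm:=\{{+}s\mid s^\flat\in\As\}\cup\{{-}s\mid\dn s^\flat\in\As\}.
\]

\begin{theorem}[Reduction of acceptable sets]\label{thm:steen}
Let $\Sigma$ be equational with a closed term of type $\iota$, and let $\As$ be
acceptable under Steen's or Andrews' definitions. Then $\As^\pm$ is a
$\All$-Hintikka set over $\Sigma\cup\{\neg\}$, and $\As$ has a Henkin model.
\end{theorem}
\begin{proof}
We first check that two observations of~\cite[\S3]{sb} hold for both definitions.
The first is $\bot\notin\As$. Otherwise $\Nfp$ gives an equation between
$\dn\top$ and $\top$ in $\As$, and both alternatives of $\Nbp$ violate (A1).

The second is that if $\As$ contains some $\dn s$, then it contains $c$ or
$\dn c$ for every sentence $c$. Indeed, $\dn s$ is an equation between $s$ and
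$\bot$, so $\dn\bot\in\As$ by $\Nbp$. By $\Nfm$, $\As$ contains a negated
equation between a parameter and $\top$. As $\dn\top\notin\As$ by (A1), $\Nbm$
gives $\top\in\As$. Two uses of $\Nfp$ yield $((c=c)=(c=c))\in\As$. Then
$(c=c)\in\As$ by $\Nbp$ and (A1), and one more use of $\Nbp$ proves the claim.

The map $s\mapsto s^\flat$ respects conversion and application. So for $\As^\pm$,
properties $\Nc$ and $\Nr$ follow from (A1) and $\bot\notin\As$. The Boolean and
functional properties follow from (A2), and $\Nm$ and $\Nd$ follow from (A4). The
first half of $\Nneg$ holds by definition. For the second half,
$\dn\dn s^\flat$ is a negated equation between $s^\flat$ and $\bot$, so $\Nbm$
gives $s^\flat\in\As$.

For $\Ncon$, let ${+}(s=t)\in\As^\pm$ and $u\sep v$, and assume that neither
$s\sep u$ nor $t\sep v$. Since $\As$ contains a negation, the second observation
puts $u^\flat=s^\flat$ and $t^\flat=v^\flat$ in $\As$. In the negated equation
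between $u^\flat$ and $v^\flat$, use (A3) to replace the side $u^\flat$ by
$s^\flat$, then by $t^\flat$, and then by $v^\flat$. The result contradicts (A1).

Corollary~\ref{cor:gap} now gives a model of $\As^\pm$. Its reduct to $\Sigma$
satisfies $\As$.
\end{proof}

\section{Use Case: Tableaux with Finitely Many Instances}\label{sec:tableaux}

The two parts of Theorem~\ref{thm:main} allow a calculus to try one probe at a
time. This extends the finiteness of the instance sets in~\cite{bb} beyond the
base types.

Let $\Sigma$ be countable, with infinitely many parameters of each type.
Enumerate the types as $\sigma_0,\sigma_1,\dots$ and the elementary terms of
function types as $e_0,e_1,\dots$. A \emph{branch} is a finite set $B$ of signed
sentences. Let $k(B)$ be the least $k$ such that $\pr_{\sigma_k}$ is undecided in
$B$. Let $\U(B)$ consist of the closed $\pr_{\sigma_{k(B)}}$-skeletons of
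function types and the terms $e_i$ with $i<k(B)$.

The rules are the properties of \S\ref{sec:known}, read for the set $B$ and the
universe $\U(B)$. If the premise of a property holds, the rule has one successor
for each alternative of the conclusion, obtained by adding that alternative to
$B$. We use the following conventions.
\begin{itemize}[itemsep=1pt]
\item A violation of $\Nc$ or $\Nr$ is a rule application without successors.
\item Instances are added one at a time, and witnesses $w$ must not occur in $B$.
\item An alternative $s\sep t$ is realised by adding ${-}(s=t)$.
\item The second alternative of $\Neps$ is realised by adding
  ${+}(s=\lambda X.\,\bot)$.
\end{itemize}
Inductively, $B$ is \emph{refutable} if some rule application to $B$ has only
refutable successors. There is no cut rule.

\begin{theorem}[Completeness]\label{thm:tableaux}
Let $\Sigma$ be countable, with infinitely many parameters of each type. A branch
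is refutable iff it has no Henkin model. Each branch has finitely many instances
at each base type and each predicate type. If $\Sigma$ has choice, it has
finitely many at each type.
\end{theorem}
\begin{proof}
At base types finiteness is clear. At each of the function types in question,
$\U(B)$ contains one skeleton and at most $k(B)$ elementary terms. The rules are
sound: a model of $B$ satisfies some successor, after a fresh witness has been
suitably reinterpreted.

Let $B_0$ be irrefutable. A \emph{task} consists of a rule, the terms in its
premise and, for an instantiation, the instance. List the countably many tasks so
that each occurs infinitely often. If the $n$th task applies to $B_n$, let
$B_{n+1}$ be an irrefutable successor. Otherwise let $B_{n+1}:=B_n$. Put
$\Hs:=\bigcup_nB_n$, and let $\U$ consist of the terms that lie in $\U(B_n)$ for
all large $n$.

A premise that holds in $\Hs$ holds in $B_n$ for all large $n$. Likewise, each
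member of $\UH_\sigma$ is an instance for $B_n$ for all large $n$; this includes
$\sigma\equiv\iota$. Hence $\Hs$ is a $\U$-Hintikka set. For $\Neps$, note that
${+}(s=\lambda X.\,\bot)\in\Hs$ gives ${-}(s\,u)\in\Hs$ for every instance $u$,
by $\Nfp$, $\Nbp$ and $\Nc$.

The sequence $k(B_n)$ is nondecreasing. If it is eventually equal to $k$, then
$\pr_{\sigma_k}$ is undecided in $\Hs$ and Theorem~\ref{thm:main}(a) applies. If
it is unbounded, then all probes are decided in $\Hs$ and all $e_i$ lie in $\U$,
so Theorem~\ref{thm:main}(b) applies. In both cases $B_0\subseteq\Hs$ has a
Henkin model.
\end{proof}

\end{document}
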